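# Time-optimal trajectories on the group of motions of a plane with control in a half-disc: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-optimal problem for a car that can drive forward and turn in place, with control in a half-disc and no external cost. By a theorem of Duits, Meesters, Mirebeau and Portegies and of Mashtakov, every optimal trajectory consists of a rotation in place, a sub-Riemannian minimizer without interior cusps, and another rotation in place, where any of the pieces may be absent. We give a short proof that includes the global minimality of the middle piece. Interior rotations are excluded by reversing a half-turn. Minimality follows from one sum-of-squares identity. The proof uses neither elliptic functions nor the known cut time of the sub-Riemannian problem.

Bibliography: 17 titles.

## 1. Introduction

The study of shortest paths for a car goes back to Dubins [1], whose car only drives forward, and to Reeds and Shepp [2], who added a reverse gear. These models and their later variants share the control system

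$$
\dot x=u_1\cos\theta,\qquad \dot y=u_1\sin\theta,\qquad \dot\theta=u_2 \tag{1.1}
$$

on the group $\mathbb M=\mathrm{SE}(2)\simeq\mathbb R^2\times S^1$. They differ in the set of admissible controls:

- $u_1=1$, $|u_2|\le\kappa$ is the Dubins car;
- $|u_1|=1$, $|u_2|\le\kappa$ is the Reeds–Shepp car;
- the disc $u_1^2+u_2^2\le1$ gives the sub-Riemannian problem solved by Moiseev and Sachkov [3] and Sachkov [4], [5];
- the half-disc $u_1^2+u_2^2\le1$, $u_1\ge0$ gives the model of Duits, Meesters, Mirebeau and Portegies [6], analysed by Mashtakov [7];
- general circular sectors were considered by Mashtakov and Sachkov [8].

This paper concerns the half-disc. The structure of its optimal trajectories is described in [6, Theorem 3] and [7, Theorem 4], and is restated as Theorem 4 below. The theorem makes two assertions.

The first is that the car turns in place only at the beginning and the end of its motion. In [6] and [7] this is shown by constructing a shortcut near an interior turning point. In [7] the construction follows a case-by-case integration of the extremals.

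The second is that the remaining arc is a *global* sub-Riemannian minimizer, so that even a reverse gear would not shorten it. The maximum principle shows only that this arc is a geodesic. Minimality of geodesics without cusps was obtained by Boscain, Duits, Rossi and Sachkov [9, §4.3] from the cut time computed in [3]–[5]. That computation involves a parametrization by Jacobi functions, the Maxwell strata, bounds on conjugate times and a global study of the exponential map. For straight lines and separatrix geodesics there is also a calibration proof [10].

We prove both assertions directly, quoting only Filippov's existence theorem and the Pontryagin maximum principle (PMP).

For the first, an interior rotation on a normal extremal is exactly a half-turn. Making it in the opposite direction takes the same time but creates a jump in the control, which PMP forbids. This is an instance of the classical Maxwell point argument, used for the disc in [3].

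For the second, we write the excess energy of an arbitrary competitor as an integral of nonnegative terms, formula (6.6). The method is Jacobi's factorization of a quadratic form by a positive solution. We use it in the form in which Ignat, Nguyen, Slastikov and Zarnescu [11, §§2, 5] apply it to Ginzburg–Landau and harmonic maps with a positive component; see also Sandier and Shafrir [12]. Our observation is that it applies to the heading vector of the car, with the forward speed as the positive component.

Section 2 recalls the applications, and Section 3 states the problem. Sections 4 and 5 derive the facts we need about existence and extremals, which correspond to Theorems 1–3 of [7]. Section 6 proves the main theorem.

## 2. Application to models of vision and image processing

In the model of the primary visual cortex due to Petitot [13] and Citti and Sarti [14], a hidden contour is completed by a sub-Riemannian minimizer in the space of positions and directions. The planar projection of a minimizer can have cusps, which are unwanted when one traces a blood vessel or an edge. The constraint $u_1\ge0$ was introduced in [6] to remove them, and it has recently been used to segment electron microscope images [15].

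For uniform cost, Theorem 4 relates the two models: between its initial and final rotations, an optimal trajectory of the constrained model is also optimal in the unconstrained one. We do not consider image-dependent costs.

## 3. Statement of the problem

Write

$$
z=(x,y),\qquad n=(\cos\theta,\sin\theta),\qquad n^\perp=(-\sin\theta,\cos\theta),\qquad \theta\in\mathbb R/2\pi\mathbb Z .
$$

System (1.1) becomes

$$
\dot z=u_1n,\qquad \dot n=u_2n^\perp. \tag{3.1}
$$

An admissible control is a measurable function with values in

$$
U=\{(u_1,u_2)\mid u_1^2+u_2^2\le1,\ u_1\ge0\}.
$$

Given $q_0,q_1\in\mathbb M$, we seek an admissible control whose Lipschitz trajectory $\gamma=(x,y,\theta)$ satisfies

$$
\gamma(0)=q_0,\qquad\gamma(T)=q_1,\qquad T\to\min. \tag{3.2}
$$

Motions of the plane preserve (3.1), so we take $q_0=(0,0,0)$.

The *sub-Riemannian distance* $d(q,q')$ is the infimum of the times in which (3.1) can be steered from $q$ to $q'$ with controls in the full disc $|u|\le1$. Equivalently, it is the infimum of the lengths $\int|u|\,dt$. It is symmetric and satisfies the triangle inequality. A trajectory $\gamma$ on $[a,b]$ with $|u|=1$ is a *sub-Riemannian minimizer* if $d(\gamma(a),\gamma(b))=b-a$.

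## 4. Existence of a solution

Every $q_1$ is reachable: the car turns towards the target position, drives there along a segment, and turns to the required heading.

We use Filippov's theorem [16, Ch. 10] in the following form. Suppose that a smooth control-affine system has a compact convex control set, and that its trajectories from $q_0$ stay in a compact set on each bounded time interval. Then every point reachable from $q_0$ is reachable in minimal time. Here $U$ is compact and convex and $|\dot z|\le1$, so we obtain the following.

**Theorem 1.** *Problem (3.1)–(3.2) has a solution for all $q_0,q_1\in\mathbb M$.*

## 5. Pontryagin maximum principle

Put $H_u=u_1(p_1\cos\theta+p_2\sin\theta)+u_2p_3$. By PMP [16, Ch. 12], a time-optimal trajectory with $T>0$ has a nowhere vanishing Lipschitz covector $(p_1,p_2,p_3)$ such that, almost everywhere,

$$
\dot p_1=\dot p_2=0,\qquad \dot p_3=-\frac{\partial H_u}{\partial\theta},\qquad H_{u(t)}=H:=\max_{w\in U}H_w .
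$$

The maximum $H$ is constant in time and may be normalized to $0$ (the abnormal case) or $1$ (the normal case).

Thus $p=(p_1,p_2)$ is a constant vector. As in [7], set

$$
h_1=\langle p,n\rangle,\qquad h_2=p_3,\qquad h_3=-\langle p,n^\perp\rangle .
$$

Then

$$
p=h_1n-h_3n^\perp,\qquad h_1^2+h_3^2=|p|^2, \tag{5.1}
$$

$$
\dot h_1=-u_2h_3,\qquad \dot h_2=u_1h_3,\qquad \dot h_3=u_2h_1. \tag{5.2}
$$

Let $h_1^+=\max(h_1,0)$. For $u\in U$, the Cauchy–Schwarz inequality gives

$$
H_u=u_1h_1+u_2h_2\le u_1h_1^++u_2h_2\le\sqrt{(h_1^+)^2+h_2^2}.
$$

If the right-hand side is zero, it is attained at $u=0$. Otherwise it is attained exactly at the unit vector in the direction of $(h_1^+,h_2)$. Hence

$$
H=\sqrt{(h_1^+)^2+h_2^2}. \tag{5.3}
$$

### 5.1. The abnormal case $H=0$

By (5.3), $h_1\le0$ and $h_2\equiv0$. The covector does not vanish, so $p\ne0$. Almost everywhere we have $u_1h_1=H=0$ and $u_1h_3=\dot h_2=0$, and therefore $u_1p=0$ by (5.1).

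Conversely, if $u_1=0$ and $\langle p,n\rangle\le0$ for some $p\neq0$, then the covector $(p,0)$ satisfies PMP with $H=0$. This proves the following.

**Theorem 2.** *An admissible control is abnormal if and only if $u_1=0$ almost everywhere and there is $p\ne0$ with $\langle p,n(t)\rangle\le0$ for all $t\in[0,T]$.*

### 5.2. The normal case $H=1$

Now $u=(h_1^+,h_2)$ almost everywhere, and we always use this representative of the control. System (5.2) becomes

$$
\dot h_1=-h_2h_3,\qquad \dot h_2=h_1^+h_3,\qquad \dot h_3=h_1h_2. \tag{5.4}
$$

Its right-hand side is locally Lipschitz. Its solutions are therefore of class $C^1$ and are determined by their value at one instant.

**Theorem 3.** *A normal extremal on $[0,T]$ has the following properties.*

1. *The control $u=(h_1^+,h_2)$ is continuous, satisfies $|u|=1$, and is uniquely determined by $h(0)$.*
2. *If $p\ne0$, every zero of $h_1$ is simple.*
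3. *If $h_1(a)=0$ and $\dot h_1(a)<0$, then $u=(0,s)$ on $[a,a+\pi]\cap[0,T]$, where $s=h_2(a)=\pm1$.*

*Proof.* Item 1 follows from (5.3) and (5.4). At a zero of $h_1$ we have $|h_2|=1$ and $|h_3|=|p|$, so $|\dot h_1|=|p|$. This gives item 2.

In item 3 we have $h(a)=(0,s,s|p|)$. The function

$$
t\mapsto\bigl(-|p|\sin(t-a),\ s,\ s|p|\cos(t-a)\bigr)
$$

takes this value at $a$ and solves (5.4) on $[a,a+\pi]$. By uniqueness it coincides with $h$ on $[a,a+\pi]\cap[0,T]$. ∎

## 6. Optimal synthesis

**Theorem 4.** *For every optimal trajectory $\gamma$ of problem (3.1)–(3.2) from $(0,0,0)$ to $(x_1,y_1,\theta_1)$ there are times $0\le t_1\le t_2\le T$ and signs $s_1,s_2=\pm1$ such that*

$$
\begin{array}{c|ccc}
t\in & [0,t_1) & [t_1,t_2) & [t_2,T]\\ \hline
x(t) & 0 & x_s(t) & x_1\\
y(t) & 0 & y_s(t) & y_1\\
\theta(t) & s_1t & \theta_s(t) & \theta_s(t_2)+s_2(t-t_2)
\end{array} \tag{6.1}
$$

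*Here $(x_s,y_s,\theta_s)=\gamma|_{[t_1,t_2]}$ is a sub-Riemannian minimizer, and $\dot x_s^2+\dot y_s^2>0$ for every $t\in(t_1,t_2)$.*

We prove one lemma for each of the two assertions described in the introduction.

**Lemma 6.1.** *On an optimal normal trajectory, the set $I=\{t\mid u_1(t)>0\}$ is an interval, possibly empty.*

*Proof.* Suppose that $t'<t''$ lie in $I$ and that $h_1$ vanishes between them. Let $a$ be its first zero after $t'$. Since $h_1(t')>0$, we have $p\ne0$. By Theorem 3, $\dot h_1(a)<0$, and $u=(0,s)$ on $[a,a+\pi]\cap[0,T]$. As $u_1(t'')>0$, it follows that $a+\pi<t''$.

Replace the control on $[a,a+\pi]$ by $(0,-s)$. Rotations through $\pi$ and $-\pi$ lead to the same state. The new trajectory therefore reaches $q_1$ at time $T$, and so is optimal.

Its control $u_1$ is unchanged, so by Theorem 2 it is not abnormal. By Theorem 3 its control then agrees almost everywhere with a continuous function. This is impossible, because the new $u_2$ tends to $s$ as $t\uparrow a$ and equals $-s$ on $(a,a+\pi)$. ∎

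**Lemma 6.2.** *If $h_1>0$ on $[a,b]$ along a normal extremal $\gamma$, then $d(\gamma(a),\gamma(b))=b-a$.*

*Proof.* Assume $a<b$. On $[a,b]$ we have $u=(h_1,h_2)$, so $\dot n=h_2n^\perp$ and $\ddot n=h_1h_3n^\perp-h_2^2n$. With $\lambda=h_2^2-h_1^2$, relation (5.1) turns this into

$$
\ddot n+\langle p,n\rangle p+\lambda n=0. \tag{6.2}
$$

Taking the scalar product with $p$ gives $\ddot h_1+(|p|^2+\lambda)h_1=0$. Since $h_1>0$, the function $g=\dot h_1/h_1$ is of class $C^1$ on $[a,b]$, and

$$
\dot g+g^2=-|p|^2-\lambda. \tag{6.3}
$$

From now on $p$, $\lambda$ and $g$ are fixed. For Lipschitz $w:[a,b]\to\mathbb R^2$ define the quadratic form

$$
Q(w)=\int_a^b\bigl(|\dot w|^2-\langle p,w\rangle^2-\lambda|w|^2\bigr)\,dt .
$$

Let $(\tilde z,\tilde n)$ be any solution of (3.1) on $[a,b]$ joining $\gamma(a)$ to $\gamma(b)$, with control $\tilde u\in L^\infty([a,b],\mathbb R^2)$. No restriction is placed on the sign of $\tilde u_1$. We have

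$$
|\tilde n|=1,\qquad |\dot{\tilde n}|=|\tilde u_2|,\qquad \int_a^b\tilde u_1\langle p,\tilde n\rangle\,dt=\langle p,z(b)-z(a)\rangle .
$$

Completing the square in $\tilde u_1$ therefore gives

$$
\int_a^b|\tilde u|^2dt=\int_a^b\bigl(\tilde u_1-\langle p,\tilde n\rangle\bigr)^2dt+Q(\tilde n)+C, \tag{6.4}
$$

where $C=2\langle p,z(b)-z(a)\rangle+\int_a^b\lambda\,dt$ does not depend on the competitor. For $\gamma$ itself, (6.4) reads $b-a=Q(n)+C$.

The difference $v=\tilde n-n$ vanishes at $a$ and $b$. Integrating by parts and using (6.2), we get

$$
Q(\tilde n)-Q(n)=Q(v)-2\int_a^b\bigl\langle\ddot n+\langle p,n\rangle p+\lambda n,\ v\bigr\rangle\,dt=Q(v). \tag{6.5}
$$

By (6.3), almost everywhere

$$
|\dot v|^2-\lambda|v|^2=|\dot v-gv|^2+|p|^2|v|^2+\frac{d}{dt}\bigl(g|v|^2\bigr),
$$

and the last term integrates to zero. Combining this with (6.4) and (6.5) yields

$$
\int_a^b|\tilde u|^2dt-(b-a)=\int_a^b\Bigl[\bigl(\tilde u_1-\langle p,\tilde n\rangle\bigr)^2+|\dot v-gv|^2+\bigl(|p|^2|v|^2-\langle p,v\rangle^2\bigr)\Bigr]dt\ \ge\ 0. \tag{6.6}
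$$

Now suppose that a control with values in the unit disc joins $\gamma(a)$ to $\gamma(b)$ in time $\tau$. Rescaling time linearly to $[a,b]$ gives a competitor with $|\tilde u|\le\tau/(b-a)$. By (6.6), $\tau^2/(b-a)\ge b-a$, that is, $\tau\ge b-a$. The trajectory $\gamma$ attains this bound. ∎

*Proof of Theorem 4.* The case $T=0$ is trivial, so let $T>0$.

Suppose first that $u_1=0$ almost everywhere, so that $x_1=y_1=0$. Represent $\theta_1$ in $(-\pi,\pi]$. A rotation at unit speed reaches $q_1$ in time $|\theta_1|$, and hence

$$
T\le|\theta_1|\le\Bigl|\int_0^Tu_2\,dt\Bigr|\le T.
$$

Thus $u_2$ is almost everywhere equal to a constant $\pm1$, and (6.1) holds with $t_1=t_2=T$.

Otherwise $\gamma$ is normal by Theorem 2. By Lemma 6.1, $I$ is an interval with endpoints $t_1<t_2$. On $(t_1,t_2)$ we have $\dot x^2+\dot y^2=u_1^2>0$. On each of $[0,t_1)$ and $(t_2,T]$ we have $u_1=0$, so the continuous function $u_2$ has modulus $1$ and is constant there. This gives (6.1).

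Finally, Lemma 6.2 applies on $[t_1+\varepsilon,t_2-\varepsilon]$ for small $\varepsilon>0$. The two omitted arcs have length $\varepsilon$ each, so the triangle inequality gives

$$
t_2-t_1\ \ge\ d\bigl(\gamma(t_1),\gamma(t_2)\bigr)\ \ge\ (t_2-t_1-2\varepsilon)-2\varepsilon .
$$

Letting $\varepsilon\to0$ shows that $\gamma|_{[t_1,t_2]}$ is a sub-Riemannian minimizer. ∎

**Remark.** From (6.2) onwards, the proof of Lemma 6.2 does not use the dimension. Consider $\mathbb R^m\times S^{m-1}$ with the constraint $\dot z=u_1n$ and squared speed $|u|^2=u_1^2+|\dot n|^2$. Its normal geodesics satisfy $u_1=\langle p,n\rangle$ and (6.2), with Lagrange multipliers $p\in\mathbb R^m$ and $\lambda(t)$. Hence (6.6) shows that, for every $m\ge2$, a unit-speed normal geodesic arc with $u_1>0$ is a global minimizer. For $m=3$ these geodesics were studied in [17], where global optimality is established for the planar ones.

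## Conclusion

For the time-optimal problem on $\mathrm{SE}(2)$ with control in a half-disc, we have derived the following from Filippov's theorem and PMP:

- existence of optimal trajectories (Theorem 1);
- the form of abnormal controls (Theorem 2);
- continuity and the switching behaviour of normal controls (Theorem 3);
- absence of interior rotations on optimal trajectories (Lemma 6.1);
- global sub-Riemannian minimality of normal arcs with positive forward speed (Lemma 6.2);
- the structure of every optimal trajectory (Theorem 4).

For $\mathrm{SE}(2)$ these statements were known [6], [7], [9]. The contribution is the proof, in which identity (6.6) replaces the cut time analysis of [3]–[5].
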